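\documentclass[11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\renewcommand{\qedsymbol}{$\blacksquare$}

\newcommand{\rT}{\mathrm{T}}
\newcommand{\re}{\mathrm{e}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mS}{\mathbb{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bra}{\langle}
\newcommand{\ket}{\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Tr}{Tr}

\title{Optimality Conditions for Directly Coupled Coherent Quantum
Observers from a Single Gramian Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

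\begin{document}
\maketitle

\begin{abstract}
This paper revisits the discounted mean square filtering problem of
Vladimirov and Petersen, in which a quantum harmonic oscillator is directly
coupled to a coherent observer whose back-action is penalized. We give a
short proof of their first-order optimality conditions for admissible
observers, and of their equations for the coupling and energy matrices of a
nondegenerate observer of the same dimension as the plant. Both results are
read off one matrix identity for the product of the observability Gramian of
one observer and the controllability Gramian of another. Its trace gives the
exact increment of the cost. When the two observers coincide, it gives the
equation for the energy matrix. No Gramian is differentiated, and neither a
Lie-algebraic reformulation nor the Jacobi identity is needed. The argument
also shows that the equations for the two matrices are sufficient for
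stationarity under a full column rank condition, which allows the observer
to have a smaller dimension than the plant. An example is worked out in
exact arithmetic.
\end{abstract}

\noindent\emph{Key words:} coherent quantum filtering; direct coupling;
discounted cost; Lyapunov equations; Hankelian.

\section{Introduction}\label{sec:intro}

Coherent quantum control and filtering replace the measuring device of a
classical feedback loop with a second quantum system
\cite{JNP_2008,MJ_2012,NJP_2009}. For linear systems and mean square
criteria, the cost is computed from algebraic Lyapunov equations (ALEs), as
in the classical theory \cite{KS_1972,LA_1970}. However, the matrices of a
quantum controller or observer cannot be chosen independently, because they
have to describe physically realizable dynamics. The plainest instance of
this constraint is a plant and an observer which interact through a
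quadratic Hamiltonian and form a closed quantum harmonic oscillator (QHO)
\cite{P_2014}.

For such systems, Vladimirov and Petersen \cite{VP_2016,VP_2018} posed a
coherent quantum filtering (CQF) problem whose discounted cost combines the
estimation error with a penalty on the observer back-action. Their main
result \cite[Theorem~7]{VP_2018} characterizes the stationary points in
terms of the Hankelian, which is the product of the observability and
controllability Gramians. Its explicit form \cite[Theorem~10]{VP_2018}
expresses the coupling and energy matrices of a nondegenerate stationary
observer through the Gramians, when the plant and the observer have equal
dimensions.

The proof in \cite{VP_2016,VP_2018} has two stages with different tools.
The first stage differentiates the observability Gramian, which brings in a
third ALE, and uses the adjoint of the inverse Lyapunov operator twice. The
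second stage converts the Gramians to Hamiltonian matrices, rewrites the
ALEs and the optimality conditions in the Lie algebra of such matrices, and
applies the Jacobi identity \cite[Lemmas~8 and~9]{VP_2018}. The first stage
can be shortened as in \cite[Lemma~2]{VP_2013a}, although that calculation
still differentiates a Gramian and leaves the second stage in place. An
operator-level variational technique, intended for more general
perturbations, is developed in \cite{V_2015}.

In the present paper, both stages are replaced with one identity
(Lemma~\ref{lem:id}). We take the two ALEs \emph{for two different
observers}, multiply each by the solution of the other, and subtract. The
trace of the result is an exact formula for the difference of the two costs,
in which the optimality conditions can be seen directly
(Theorem~\ref{th:stat}). The same identity, taken for coinciding observers
and without the trace, contains the equation for the energy matrix
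(Theorem~\ref{th:LM}). Thus the first theorem requires only the continuity
of one Gramian. The larger saving is in the second theorem, which no longer
requires a method of its own. We also obtain a converse to the second
theorem, and observe that one of the two nondegeneracy conditions of
\cite{VP_2018} always holds. The back-action bounds and the weak-coupling
asymptotics of \cite{VP_2018} are separate results and are not discussed.

Each of the two uses of the identity has predecessors. Exact cost
differences are a familiar device in classical linear quadratic
optimization, where they are a form of completion of squares
\cite{FGKM_2018,MT_1987,WCQ}. Lyapunov equations were combined with
stationarity conditions in order to find the dynamics matrix of a classical
compensator in \cite{HB_1984}. Closer to our setting, identities for the
Gramians and the Hankelian of a single system serve this purpose for
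cascaded quantum filters in \cite[Section~VII]{VP_2013b}. Our contribution
is to treat the two devices as one matrix identity and to show that it
accounts for both theorems.

The material is arranged in the following order. Section~\ref{sec:sys}
describes the plant-observer system. Section~\ref{sec:CQF} states the
filtering problem and introduces the Gramians. Section~\ref{sec:opt} proves
the identity and the first-order conditions. Section~\ref{sec:LM} derives
the equations for the coupling and energy matrices and gives an example.
Section~\ref{sec:conc} summarizes the argument.

\section{Plant-observer system with direct coupling}\label{sec:sys}

Let $X$ and $\xi$ be column vectors of $n$ plant variables and $\nu$
observer variables, with $n$ and $\nu$ even. These are self-adjoint
operators which satisfy the canonical commutation relations
\[
    [\cX,\cX^\rT]=2i\Theta,
    \qquad
    \cX:=\begin{bmatrix}X\\ \xi\end{bmatrix},
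    \qquad
    \Theta:=\diag(\Theta_1,\Theta_2),
\]
where $\Theta_1$, $\Theta_2$ are nonsingular real antisymmetric matrices of
orders $n$, $\nu$. Every matrix of order $n+\nu$ is partitioned into blocks
$(\cdot)_{jk}$ in the same way as $\Theta$. We write $\mS_r$ for the space
of real symmetric matrices of order $r$, and use the notation
$\bra\alpha,\beta\ket:=\Tr(\alpha^\rT\beta)$ and
$[\alpha,\beta]:=\alpha\beta-\beta\alpha$ for real matrices.

The plant and the observer form a QHO with the Hamiltonian
$\frac12\cX^\rT R\cX$. Its Heisenberg evolution is
\begin{equation}
\label{cA}
    \cX(t)=\re^{t\cA}\cX_0,
    \qquad
    \cA:=2\Theta R,
    \qquad
    R:=\begin{bmatrix}K&L\\ L^\rT&M\end{bmatrix}.
\end{equation}
The plant energy matrix $K\in\mS_n$ is given. An \emph{observer} is
specified by a coupling matrix $L\in\mR^{n\times\nu}$ and an energy matrix
$M\in\mS_\nu$. The initial quantum state does not depend on $L$, $M$ and has
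finite second moments
\begin{equation}
\label{Sigma}
    \bE(\cX_0\cX_0^\rT)=\Sigma+i\Theta\succcurlyeq0,
    \qquad
    \Sigma\in\mS_{n+\nu},
\end{equation}
where $\bE$ is the quantum expectation. It is also assumed in
\cite{VP_2018} that $K\succ0$ and that $\Sigma$ is block diagonal. We will
not need these two assumptions.

Fix a time horizon $\tau>0$. The observer is called
\emph{$\tau$-admissible} if the matrix
\[
    \cA_\tau:=\cA-\tfrac1{2\tau}I_{n+\nu}
\]
is Hurwitz. This is the condition
$2\tau\max(0,\ln\mathbf{r}(\re^{\cA}))<1$ of \cite{VP_2018}, where
$\mathbf{r}(\cdot)$ is the spectral radius. By continuity of eigenvalues,
the set of $\tau$-admissible pairs $(L,M)$ is open in
$\mR^{n\times\nu}\times\mS_\nu$.

\section{Discounted filtering problem and its Gramians}\label{sec:CQF}

The discounted average of a system operator $\sigma$ is
$\bE_\tau\sigma:=\frac1\tau\int_0^{+\infty}\re^{-t/\tau}\bE\sigma(t)\rd t$.
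The CQF problem is to minimize the cost
\begin{equation}
\label{cZ}
    \cZ:=\bE_\tau(E^\rT E+\lambda\eta^\rT\Pi\eta),
    \qquad
    E:=S_1X-S_2\xi,
    \qquad
    \eta:=L\xi,
\end{equation}
over $\tau$-admissible observers. Here, $E$ is the estimation error, $\eta$
describes the back-action, and the weights $S_1\in\mR^{p\times n}$,
$S_2\in\mR^{p\times\nu}$, $0\prec\Pi\in\mS_n$ and $\lambda>0$ are given. A
\emph{stationary point} of the problem is a $\tau$-admissible observer at
which the Fr\'echet derivative of $\cZ$ in $(L,M)$ vanishes.

The operator being averaged in \eqref{cZ} is $\cX^\rT W\cX$, where
\begin{equation}
\label{W}
    W:=S^\rT S+\diag(0,\lambda L^\rT\Pi L),
    \qquad
    S:=\begin{bmatrix}S_1&-S_2\end{bmatrix}
\end{equation}
(the matrix $W$ is written as $\cC^\rT\cC$ in \cite{VP_2018}). The
controllability and observability Gramians and the Hankelian are
\begin{equation}
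\label{PQ}
    \cP:=\frac1\tau\int_0^{+\infty}\!\!\re^{t\cA_\tau}\Sigma\re^{t\cA_\tau^\rT}\rd t,
    \qquad
    \cQ:=\int_0^{+\infty}\!\!\re^{t\cA_\tau^\rT}W\re^{t\cA_\tau}\rd t,
    \qquad
    \cE:=\cQ\cP.
\end{equation}
By \eqref{cA} and \eqref{Sigma}, $\cP$ is the real part of the Hermitian
matrix $\bE_\tau(\cX\cX^\rT)$. The imaginary part is antisymmetric and hence
orthogonal to $W$, so that
\begin{equation}
\label{ZP}
    \cZ=\bra W,\cP\ket.
\end{equation}
Integrating the time derivatives of the integrands in \eqref{PQ} gives the
ALEs
\begin{align}
\label{PALE}
    \tfrac1\tau\Sigma&=\tfrac1\tau\cP-\cA\cP-\cP\cA^\rT,\\
\label{QALE}
    W&=\tfrac1\tau\cQ-\cA^\rT\cQ-\cQ\cA.
\end{align}
The integral in \eqref{PQ} solves \eqref{PALE} for any matrix $\Sigma$.
Therefore, \eqref{PALE} is a nonsingular linear system for the entries of
$\cP$, and, by Cramer's rule, $\cP$ depends continuously on the
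$\tau$-admissible pair $(L,M)$.

\section{A Gramian identity and first-order optimality conditions}
\label{sec:opt}

Consider two observers $(L,M)$ and $(L',M')$. The quantities associated with
the second one are marked with a prime.

\begin{lem}
\label{lem:id}
Any two $\tau$-admissible observers satisfy
\begin{equation}
\label{id}
    W\cP'-\tfrac1\tau\cQ\Sigma
    =
    \cQ(\cA'-\cA)\cP'+\cQ\cP'{\cA'}^\rT-\cA^\rT\cQ\cP'.
\end{equation}
\end{lem}

\begin{proof}
Multiply \eqref{QALE} by $\cP'$ on the right, multiply \eqref{PALE} for the
second observer by $\cQ$ on the left, and subtract.
\end{proof}

The trace of \eqref{id} yields the following theorem, which is
\cite[Theorem~7]{VP_2018}.

\begin{thm}
\label{th:stat}
A $\tau$-admissible observer is a stationary point of the CQF problem
\eqref{cZ} if and only if
\begin{align}
\label{statL}
    \Theta_1\cE_{12}-\cE_{21}^\rT\Theta_2&=\tfrac\lambda2\Pi L\cP_{22},\\
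\label{statM}
    \Theta_2\cE_{22}-\cE_{22}^\rT\Theta_2&=0.
\end{align}
\end{thm}

\begin{proof}
Put $G:=\Theta\cQ\cP'-\cP'\cQ\Theta$, which is twice the symmetric part of
$\Theta\cQ\cP'$. Since $\cA'-\cA=2\Theta(R'-R)$, the trace of \eqref{id} is
\[
    \bra W,\cP'\ket-\tfrac1\tau\bra\cQ,\Sigma\ket
    =2\bra\cQ\cP',\cA'-\cA\ket
    =-2\bra G,R'-R\ket.
\]
For coinciding observers, this says that
$\frac1\tau\bra\cQ,\Sigma\ket=\cZ$. Hence
$\cZ'-\cZ=\bra W'-W,\cP'\ket-2\bra G,R'-R\ket$ by \eqref{ZP}. In terms of
the blocks in \eqref{cA} and \eqref{W}, this reads
\begin{equation}
\label{inc}
    \cZ'-\cZ
    =\bra\lambda\Pi(L+L')\cP'_{22}-4G_{12},\,L'-L\ket
    -2\bra G_{22},\,M'-M\ket.
\end{equation}
As $(L',M')\to(L,M)$, we have $\cP'\to\cP$, so that $G_{12}$ and $G_{22}$
tend to the left-hand sides of \eqref{statL} and \eqref{statM}. Thus the
coefficients of $L'-L$ and $M'-M$ in \eqref{inc} converge in
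$\mR^{n\times\nu}$ and $\mS_\nu$. This means that $\cZ$ is differentiable,
with these limits as its partial derivatives. They vanish precisely when
\eqref{statL} and \eqref{statM} hold.
\end{proof}

The formula \eqref{inc} is exact for arbitrarily distant admissible
observers, and it can be restricted to any affine class of them. For
example, if $n=\nu$, $M=K$ and $L$ varies over $\mS_n$, then stationarity
within this class is equivalent to the symmetric part of \eqref{statL}. This
is the ALE for $\Pi L\Pi$ which appears in \cite[Theorem~12]{VP_2018} for
observers with autonomous estimation error dynamics.

\section{Equations for the coupling and energy matrices}\label{sec:LM}

The explicit form of the optimality conditions in \cite{VP_2018} is stated
in terms of the matrices
\begin{equation}
\label{DN}
    D:=\Theta\cE\Theta^{-1}-\cE^\rT,
    \qquad
    N:=\tfrac1\tau[\Sigma\Theta^{-1},\Theta\cQ]+[\Theta W,\cP\Theta^{-1}].
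\end{equation}
Multiplying out the brackets shows that $N$ is formed from the left-hand
side of \eqref{id}, with $\cP'=\cP$, in the same way as $D$ is formed from
$\cE$:
\begin{equation}
\label{F}
    N=\Theta F\Theta^{-1}-F^\rT,
    \qquad
    F:=W\cP-\tfrac1\tau\cQ\Sigma.
\end{equation}

For $n=\nu$, an observer is called nondegenerate in \cite{VP_2018} if
$\cP_{22}\succ0$ and $\det D_{12}\ne0$. The first condition holds
automatically in all dimensions, by a standard consequence of the
uncertainty relation \eqref{Sigma}. Indeed, $\Sigma\succcurlyeq0$, and if
$v^\rT\Sigma v=0$ for a real vector $v$, then $v^\rT(\Sigma+i\Theta)v=0$.
This forces $(\Sigma+i\Theta)v=0$, whence $\Theta v=0$ and $v=0$. Therefore,
$\Sigma\succ0$, and $\cP\succ0$ by \eqref{PQ}.

The next theorem contains \cite[Theorem~10]{VP_2018} together with its
converse.

\begin{thm}
\label{th:LM}
Every stationary point of the CQF problem \eqref{cZ} satisfies
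\begin{align}
\label{Lopt}
    L&=\tfrac2\lambda\Pi^{-1}D_{12}\Theta_2\cP_{22}^{-1},\\
\label{Meq}
    D_{12}\Theta_2M&=\Theta_1KD_{12}-D_{11}\Theta_1L-\tfrac12N_{12}.
\end{align}
Conversely, a $\tau$-admissible observer which satisfies \eqref{Lopt},
\eqref{Meq} and $\rank D_{12}=\nu$ is a stationary point. In particular, a
$\tau$-admissible observer with $n=\nu$ and $\det D_{12}\ne0$ is a
stationary point if and only if it satisfies \eqref{Lopt} and
\begin{equation}
\label{Mopt}
    M=\Theta_2^{-1}D_{12}^{-1}
    \big(\Theta_1KD_{12}-D_{11}\Theta_1L-\tfrac12N_{12}\big).
\end{equation}
\end{thm}

\begin{proof}
The left-hand sides of \eqref{statL} and \eqref{statM} are $D_{12}\Theta_2$
and $D_{22}\Theta_2$. Hence stationarity is equivalent to \eqref{Lopt}
together with $D_{22}=0$.

For coinciding observers, \eqref{id} becomes $F=\cE\cA^\rT-\cA^\rT\cE$.
Since $\Theta\cA^\rT\Theta^{-1}=-\cA$, substitution into \eqref{F} gives
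$N=\cA D-D\cA$. By \eqref{cA}, the $(1,2)$ block of this equality is
\[
    \tfrac12N_{12}
    =\Theta_1KD_{12}+\Theta_1LD_{22}-D_{11}\Theta_1L-D_{12}\Theta_2M.
\]
Thus, for any $\tau$-admissible observer, \eqref{Meq} is equivalent to
$LD_{22}=0$, which proves the first assertion. If $\rank D_{12}=\nu$, then
\eqref{Lopt} makes $L$ injective, so that $LD_{22}=0$ implies $D_{22}=0$.
This proves the converse. For invertible $D_{12}$, \eqref{Mopt} is
\eqref{Meq} solved for $M$.
\end{proof}

In the notation of \cite{VP_2018}, where $P:=\cP\Theta^{-1}$ and
$Q:=\Theta\cQ$, the factor $\Theta_2\cP_{22}^{-1}$ in \eqref{Lopt} is
$P_{22}^{-1}$, and \eqref{DN} reads $D=[Q,P]$ and
$N=\frac1\tau[\Sigma\Theta^{-1},Q]+[\Theta\cC^\rT\cC,P]$. Hence
\eqref{Lopt} and \eqref{Mopt} are exactly the equations obtained there. If
$\nu<n$ and $\rank D_{12}=\nu$, then a stationary point satisfies
\eqref{Mopt} with any left inverse of $D_{12}$ in place of $D_{12}^{-1}$. As
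in \cite{VP_2018}, the right-hand sides depend on $L$ and $M$, so that these
equations have to be solved jointly with the ALEs \eqref{PALE} and
\eqref{QALE}. The converse guarantees that an admissible solution of this
system with $\rank D_{12}=\nu$ is indeed a stationary point.

\medskip
\noindent{\bf Example.}
Let $n=\nu=2$ and $\Theta_1=\Theta_2=\frac12\bJ$, where
$\bJ:=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$. Take
\[
    K=S_1=S_2=\Pi=I_2,
    \qquad
    \Sigma=\diag(13I_2,3I_2),
    \qquad
    \tau=\tfrac12,
    \qquad
    \lambda=1.
\]
For the observer $L=\frac12\bJ$, $M=I_2$, we have
\[
    \cA=\begin{bmatrix}\bJ&-\frac12I_2\\[1pt] \frac12I_2&\bJ\end{bmatrix},
    \qquad
    W=\begin{bmatrix}1&-1\\-1&\frac54\end{bmatrix}\otimes I_2,
\]
with $\otimes$ the Kronecker product. The matrix $\cA$ is antisymmetric, and
hence the observer is $\tau$-admissible. The ALEs \eqref{PALE} and
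\eqref{QALE} are solved by
\[
    \cP=\begin{bmatrix}12&2\\2&4\end{bmatrix}\otimes I_2,
    \qquad
    \cQ=\frac1{16}\begin{bmatrix}5&-6\\-6&13\end{bmatrix}\otimes I_2,
\]
which gives
\[
    \cE=\frac18\begin{bmatrix}24&-7\\-23&20\end{bmatrix}\otimes I_2,
    \qquad
    F=\frac18\begin{bmatrix}15&2\\2&-15\end{bmatrix}\otimes I_2.
\]
Both $\cE$ and $F$ commute with $\Theta$, so that $D_{11}=0$, $D_{12}=2I_2$
and $N=0$. The right-hand sides of \eqref{Lopt} and \eqref{Mopt} are then
$\frac12\bJ$ and $I_2$. By Theorem~\ref{th:LM}, this observer is a
nondegenerate stationary point. Its cost is
$\bra W,\cP\ket=\frac1\tau\bra\cQ,\Sigma\ket=26$.
\hfill$\blacktriangle$

\section{Conclusion}\label{sec:conc}

We have derived the first-order optimality conditions for admissible
directly coupled observers, and the equations for their coupling and energy
matrices, from the single identity \eqref{id}. Its trace gives the cost
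increment \eqref{inc}. For coinciding observers, it shows that the equation
for the energy matrix is equivalent to the stationarity condition
\eqref{statM} multiplied on the left by the coupling matrix. This explains
why the equation is necessary in all dimensions, and why it can replace
\eqref{statM} when the coupling matrix has full column rank.

\begin{thebibliography}{99}

\bibitem{FGKM_2018}
M.Fazel, R.Ge, S.M.Kakade, and M.Mesbahi,
Global convergence of policy gradient methods for the linear quadratic
regulator, Proc. 35th Int. Conf. Machine Learning, 2018, pp. 1467--1476.

\bibitem{HB_1984}
D.C.Hyland, and D.S.Bernstein,
The optimal projection equations for fixed-order dynamic compensation,
\emph{IEEE Trans. Automat. Contr.}, vol. 29, no. 11, 1984, pp. 1034--1037.

\bibitem{JNP_2008}
M.R.James, H.I.Nurdin, and I.R.Petersen,
$H^\infty$ control of linear quantum stochastic systems,
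\emph{IEEE Trans. Automat. Contr.}, vol. 53, no. 8, 2008, pp. 1787--1803.

\bibitem{KS_1972}
H.Kwakernaak, and R.Sivan,
\emph{Linear Optimal Control Systems}, Wiley, New York, 1972.

\bibitem{LA_1970}
W.S.Levine, and M.Athans,
On the determination of the optimal constant output feedback gains for
linear multivariable systems,
\emph{IEEE Trans. Automat. Contr.}, vol. 15, no. 1, 1970, pp. 44--48.

\bibitem{MT_1987}
P.M.M\"akil\"a, and H.T.Toivonen,
Computational methods for parametric LQ problems: a survey,
\emph{IEEE Trans. Automat. Contr.}, vol. 32, no. 8, 1987, pp. 658--671.

\bibitem{MJ_2012}
Z.Miao, and M.R.James,
Quantum observer for linear quantum stochastic systems,
Proc. 51st IEEE Conf. Decision Control, 2012, pp. 1680--1684.

\bibitem{NJP_2009}
H.I.Nurdin, M.R.James, and I.R.Petersen,
Coherent quantum LQG control,
\emph{Automatica}, vol. 45, 2009, pp. 1837--1846.

\bibitem{P_2014}
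I.R.Petersen,
A direct coupling coherent quantum observer,
Proc. IEEE Multi-Conference on Systems and Control, 2014, pp. 1960--1963.

\bibitem{V_2015}
I.G.Vladimirov,
A transverse Hamiltonian variational technique for open quantum stochastic
systems and its application to coherent quantum control,
Proc. IEEE Multi-Conference on Systems and Control, 2015, pp. 29--34
(arXiv:1506.04737).

\bibitem{VP_2013a}
I.G.Vladimirov, and I.R.Petersen,
A quasi-separation principle and Newton-like scheme for coherent quantum LQG
control, \emph{Syst. Contr. Lett.}, vol. 62, no. 7, 2013, pp. 550--559
(numbering as in arXiv:1010.3125).

\bibitem{VP_2013b}
I.G.Vladimirov, and I.R.Petersen,
Coherent quantum filtering for physically realizable linear quantum plants,
Proc. European Control Conference, 2013, pp. 2717--2723
(numbering as in arXiv:1301.3154).

\bibitem{VP_2016}
I.G.Vladimirov, and I.R.Petersen,
Directly coupled observers for quantum harmonic oscillators with discounted
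mean square cost functionals and penalized back-action,
Proc. IEEE Conference on Norbert Wiener in the 21st Century, 2016,
pp. 78--83 (arXiv:1602.06498).

\bibitem{VP_2018}
I.G.Vladimirov, and I.R.Petersen,
Direct coupling coherent quantum observers with discounted mean square
performance criteria and penalized back-action,
\emph{Math. Control Signals Syst.}, vol. 34, no. 3, 2022
(numbering as in arXiv:1809.00389, September 2018).

\bibitem{WCQ}
D.-X.Wang, X.-R.Cao, and L.Qiu,
Completion-of-squares: revisited and extended,
manuscript, Hong Kong University of Science and Technology.

\end{thebibliography}
\end{document}
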